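# Discrete-Time SAM Lowers the Simplicity Bias of Linear Attention by a Non-Vanishing Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Does sharpness-aware minimization (SAM), run with a finite step size on all attention heads at once, learn features more evenly than gradient descent (GD)? Gangavarapu et al. (2026) proved an entropy inequality of this kind for in-context linear regression. It concerns a first-order approximation of SAM, one aligned head at a time, early in training, and its gap vanishes with the initialization scale. We prove the inequality for the SAM iteration itself, over the whole of feature learning, with a gap independent of that scale. SAM lengthens the first loss plateau and strictly shortens every later one. The result holds for every simple covariance spectrum in two settings. The first is an open set around the aligned initialization, with more than twice the earlier range of radii and an exponentially small added noise. The second is Gaussian initialization with small keys and queries, with no alignment and no noise. We also show that the inequality can reverse, both for the continuous-time SAM flow and for other initializations.

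## 1 Introduction

Multi-head linear attention trained from small weights learns the eigenvectors of the input covariance one after another (Zhang et al., 2025). Gangavarapu et al. (2026) measure this simplicity bias by the entropy of the feature learning times. Their main theorem states that the entropy is larger for SAM than for GD.

The times in that theorem are integrals of scalar ODEs. These ODEs come from sending the step size to zero, expanding in the radius $\rho$, dropping the saturation terms, and freezing every head except one, which is assumed to be aligned with an eigenvector. For initialization scale $\varepsilon$, the resulting entropy gap is only $O(\varepsilon)$. Two questions remain: *does the inequality hold for the actual iterates, and is the effect still present as $\varepsilon\to0$?*

We answer both positively in Theorem 4.4.

| | Gangavarapu et al. | Theorem 4.4 |
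|---|---|---|
| Optimizer | first-order flow | unexpanded iteration, fixed step |
| Heads | one at a time | all trained jointly |
| Initialization | exactly aligned | near aligned, or Gaussian with small keys and queries |
| Feature learned up to | end of early training | any fraction below 1 |
| Radius from a common aligned start | $\rho<\frac{\sqrt3}{2}\varepsilon$ | $\rho\le\sqrt3\,\varepsilon\,(\sum_{j\le M}\lambda_j^4)^{1/2}/\lambda_1^2$ |
| Entropy gap | $O(\varepsilon)$ | bounded below, independently of $\varepsilon$ |

The larger gap comes from the fact that all heads share one normalized perturbation. On the first plateau, it slows the leading head the most. Afterwards the learned heads oscillate around their minimizers and absorb nearly all of it, so the remaining heads follow GD. This second effect needs a finite step size, and Section 5 shows that the inequality can fail without it.

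## 2 Related work

**Theory of Transformers.** Zhang et al. (2025) derived the model below and reduced its gradient flow to scalar ODEs through an ansatz. Kunin et al. (2025) proposed describing such dynamics by alternating between the growth of dormant units and the relaxation of active ones, and applied this to linear attention. Kumar and Haupt (2025) followed gradient flow on homogeneous networks up to the first saddle after the origin.

Our limiting system has the alternating form of Kunin et al. We identify the SAM terms in it and prove convergence of the discrete iterates.

**Simplicity Bias.** Nguyen et al. (2024) showed that SAM learns two features more evenly early in the training of a two-layer CNN. Springer et al. (2024) studied a related balancing effect. Moon et al. (2026) found that SAM flow can amplify minor coordinates first in diagonal networks with logistic loss.

The closest result is that of Gangavarapu et al. (2026). We keep their entropy criterion and their passage from monotone time ratios to majorization.

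**Oscillations of SAM.** SAM bounces across minima (Bartlett et al., 2023; Wen et al., 2023). Our analysis of the bouncing adapts the invariant sets of Arora et al. (2022) and Wen et al. (2023), and the two-trajectory argument of Jin et al. (2017). We use these tools to determine how bouncing affects features that are not yet learned.

## 3 Preliminaries

**Data Model.** Covariates are drawn from $\mathcal N(0,\Sigma)$, and $y=\mathbf w_\star^\top\mathbf x$ with $\mathbf w_\star\sim\mathcal N(0,I_d)$. A prompt has $N$ labeled examples and a query $\mathbf x_q$. We work in the eigenbasis $e_1,\dots,e_d$ of $\Sigma$, assume $\lambda_1>\dots>\lambda_d>0$, and set
$$\mu_i=\lambda_i^2,\qquad \ell_i=\lambda_i+\frac{\lambda_i+\operatorname{Tr}\Sigma}{N},\qquad A=\operatorname{diag}(\lambda_i\ell_i).$$

**Multi-Head Linear Self-attention.** There are $H$ rank-one heads $\theta_h=(v_h,k_h,q_h)\in\mathbb R^{1+2d}$, and $M=\min(H,d)\ge2$. The prediction is $(\frac1N\sum_n y_n\mathbf x_n)^\top W\mathbf x_q$, where $W=\sum_hv_hk_hq_h^\top$. The population squared loss is (Zhang et al., 2025)
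$$\mathcal L=\operatorname{Tr}\Sigma-2\operatorname{Tr}(\Sigma^2W)+\operatorname{Tr}(AW\Sigma W^\top).$$
Write $F=-\frac12\nabla\mathcal L$ and $f_R(v,k,q)=v\,k^\top Rq$. Then
$$F_h(\theta)=\nabla f_{R}(\theta_h)\quad\text{at}\quad R=R(\theta):=\Sigma^2-AW\Sigma .$$

**Saddles.** Let $\omega_i=(1,e_i,e_i)/\sqrt3$. The critical point $\theta^{[m]}$ has heads $\ell_i^{-1/3}(1,e_i,e_i)$ for $i\le m$ and all other heads zero. Put
$$R_m=R(\theta^{[m-1]})=\operatorname{diag}(0,\dots,0,\mu_m,\dots,\mu_d),\qquad f_m=f_{R_m},\qquad \mathcal H_m=\tfrac12\nabla^2\mathcal L(\theta^{[m]}).$$

**The Earlier Entropy Inequality.** For a positive vector $t$, let $\operatorname{Ent}(t)$ be the Shannon entropy of $t/\sum_it_i$. Gangavarapu et al. consider the numbers
$$\int_\varepsilon^{c\lambda_i^{-1/3}}\frac{dv}{\mu_i\,(v^2-2\rho v/\sqrt3)},\qquad i\le M,$$
and prove that their entropy is larger for $0<\rho<\frac{\sqrt3}2\varepsilon$ than for $\rho=0$. Writing each integral as $\int_\varepsilon^\infty$ minus a tail gives $\mu_i^{-1}(I-O(1))$, where $I\ge1/\varepsilon$ does not depend on $i$. Both entropies therefore equal $\operatorname{Ent}((\mu_i^{-1})_{i\le M})+O(\varepsilon)$.

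## 4 Feature Learning under the SAM Iteration

We first specify the algorithm, then describe its small-initialization limit, and finally compare it with GD.

### 4.1 The Algorithm and Its Learning Times

Fix a step size $0<\eta<1/\max_{m\le M}\|\mathcal H_m\|$. Start from $\theta^0=\varepsilon X$, let $\rho=\kappa\varepsilon$, and iterate
$$\tilde\theta^n=\theta^n-\rho u^n,\qquad \theta^{n+1}=\theta^n+\eta F(\tilde\theta^n)+\sigma\xi^n,\qquad u^n=\frac{F(\theta^n)}{|F(\theta^n)|}. \tag{1}$$
Here $u^n=0$ if $F(\theta^n)=0$. The $\xi^n$ are independent and uniform in the unit ball, and $0\le\sigma\le\varepsilon^3$. Plain SAM is the case $\sigma=0$, and GD is the case $\kappa=0$.

We call a run *smoothed* if $\sigma\ge e^{-1/\sqrt\varepsilon}$. The only role of this noise is to keep the learned heads from resting in an unstable non-oscillating state.

Fix any $c_0\in(0,1)$. The learning time of feature $i$ is
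$$t_i=\min\{n:\ \ell_iW_{ii}(\theta^n)\ge c_0^3\}.$$
For aligned heads, this is the step at which $v_i$ reaches the fraction $c_0$ of its optimal value.

### 4.2 Limiting ODE Dynamics

Use the slow time $s=\eta\varepsilon n$. In stage $m$, the state consists of the rescaled unlearned heads $X_h$, $h\ge m$. With $P_h=\nabla f_m(X_h)$ and $G=(\sum_{h\ge m}|P_h|^2)^{1/2}$, consider on $\{G>0\}$ the system
$$X_h'=P_h-\phi\,\nabla^2f_m(X_h)P_h+\psi\,\nabla f_m(P_h). \tag{2}$$
When $\psi=\phi^2$, the right side is exactly $\nabla f_m(X_h-\phi P_h)$. In stage 1 we set $\phi=\kappa/G$ and $\psi=\phi^2$. For later stages there are two versions.

- In the *shielded* system, $\phi=\psi=0$.
- In the *free* system, $\phi$ and $\psi$ are any measurable functions with $0\le\phi\le\kappa/G$ and $0\le\psi\le(\kappa/G)^2$.

The two coincide when $\kappa=0$. A solution is *maximal* if its graph lies in no compact subset of $\mathbb R\times\{G>0\}$.

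**Definition 4.1.** Start stage 1 from $X$ at time $T_0=0$. We call $X$ *regular* for a system if, successively for $m=1,\dots,M$, every maximal solution of stage $m$ ends at a finite time $T_m$ with
$$|X_m|\to\infty,\qquad X_m/|X_m|\to\omega_m,\qquad X_h\text{ bounded for }h>m.$$
The bounded heads have bounded speed, so they converge. Their limits start the next stage.

**Theorem 4.2 (Limit of the learning times).** Fix $\kappa\ge0$ and take a sequence of runs of (1) with $\varepsilon\to0$ and $\theta^0/\varepsilon\to X$.

1. If $X$ is regular for the free system, then along a subsequence $\eta\varepsilon t_i\to T_i$ for all $i\le M$, for some solution of that system.
2. Let $\kappa>0$. For small $\varepsilon$, every smoothed run has an event of probability at least $1-\varepsilon$ with the following property. If the runs lie in these events, statement 1 holds with "shielded" in place of "free".

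The proof is in Appendix A. Regularity is verified in each application below.

### 4.3 SAM Lowers Simplicity Bias by a Fixed Margin

**Definition 4.3.** Run SAM and GD from the same point, and let $D_i=\eta\varepsilon\,(t_i^{\rm SAM}-t_i^{\rm GD})$. SAM *evens out learning with margin* $\Delta>0$ if both time sequences are finite and increasing, and:

- $D_M\ge\Delta$, and $D_i-D_{i+1}\ge\Delta$ for $i<M$;
- the normalized GD times majorize the normalized SAM times;
- $\operatorname{Ent}(t^{\rm SAM})\ge\operatorname{Ent}(t^{\rm GD})+\Delta$.

The first condition implies that SAM lengthens the first plateau and shortens each later plateau $t_{i+1}-t_i$, by at least $\Delta/(\eta\varepsilon)$ steps.

**Theorem 4.4 (Main result).**

**(a) Near-aligned initialization.** Let $x_1,\dots,x_M>0$ satisfy $\mu_1x_1>\dots>\mu_Mx_M$, for example $x_i\equiv1$. Set $X^\circ_i=x_i(1,e_i,e_i)$ for $i\le M$ and $X_h^\circ=0$ for $h>M$. Suppose that
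$$0<\kappa\le\kappa_*:=\frac{\sqrt3\,\big(\sum_{j\le M}\mu_j^2x_j^4\big)^{1/2}}{\mu_1x_1}.$$
There are $\Delta,\varepsilon_0>0$ and a neighborhood $U$ of $X^\circ$ in the full parameter space such that, for all $X\in U$ and $\varepsilon<\varepsilon_0$, smoothed SAM evens out learning with margin $\Delta$ with probability at least $1-\varepsilon$.

**(b) Gaussian initialization.** Let $\nu_h,\bar k_h,\bar q_h$ have independent standard normal entries. Fix $\bar\kappa>0$ and set
$$X_h=(\nu_h,\alpha\bar k_h,\alpha\bar q_h),\qquad\kappa=\alpha\bar\kappa .$$
With probability at least $1-\Pr(|\mathcal N(0,1)|\le\bar\kappa)^{Hd}$ over the draw, there is $\alpha_0>0$ with the following property. For each $0<\alpha<\alpha_0$ there are $\Delta,\varepsilon_0>0$ such that SAM evens out learning with margin $\Delta$ for all $\varepsilon<\varepsilon_0$. This includes plain SAM, $\sigma=0$.

The proof is in Appendix B.

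> **Remark.** In part (b), sort the heads so that $|\nu_1|>|\nu_2|>\cdots$. The proof shows that $D_i\to\Gamma\,|\nu_i|\lambda_i^2$ as $\varepsilon\to0$ and then $\alpha\to0$, with one constant $\Gamma>0$. SAM thus delays each feature in proportion to its growth rate under GD.

## 5 Size and Scope of the Effect

The next result shows that the gap can approach its largest possible value for two features. It also shows that neither the finite step size nor some restriction on the initialization can be dropped.

**Proposition 5.1.**

1. Let $H=d=2$, $x=(1,1)$, $\lambda_2=1$ and $\kappa=\kappa_*$ in Theorem 4.4(a), and start from $X^\circ$. As $\lambda_1\to\infty$, the $\varepsilon\to0$ limit of the entropy tends to $\log2$ for SAM and to $0$ for GD.
2. Let $H=d=3$, $X_i=(1,e_i,e_i)$ and $0<\kappa<\sqrt3$. For some simple spectrum and all small $\varepsilon$, the SAM flow $\dot\theta=F(\theta-\rho F/|F|)$ has *lower* entropy than gradient flow, by a margin independent of $\varepsilon$.
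3. Let $H=2\le d$. For every simple spectrum and every $\kappa>0$, there is an open set of $X$ on which smoothed SAM has *lower* entropy than GD by a fixed margin, with probability at least $1-\varepsilon$ for small $\varepsilon$.

The proof is in Appendix C. Statement 2 does not contradict the earlier theorem, which concerns decoupled integrals. It shows that its conclusion does not transfer to the jointly trained flow.

## 6 Conclusion

In the two settings of Theorem 4.4, the SAM iteration has lower simplicity bias than GD throughout feature learning, by a margin that survives vanishing initialization. The analysis uses the population loss and rank-one heads, and $\varepsilon_0$ is not explicit. We have not removed the exponentially small noise from part (a), and the margin in part (b) depends on $\alpha$. We make no claim about generalization.

## Appendix A: Proof of Theorem 4.2

The positive constants $c,C$ do not depend on $\varepsilon$ and may change between lines. A superscript $+$ denotes the next iterate.

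### A.1 Stability of the Learned Heads

Let $\vartheta$ collect the first $m$ heads, and let $\vartheta^{[m]}$ be their value at $\theta^{[m]}$. Let $\Phi(\vartheta)$ be their block of $F$ when all other heads vanish.

**Lemma A.1.** Near $\vartheta^{[m]}$, the set $\mathcal M_m=\{\vartheta:W(\vartheta)=W(\vartheta^{[m]})\}$ is a smooth manifold of local minima of the $m$-head loss. The Hessian is positive definite on its normal spaces.

Let $\pi$ be the nearest-point projection onto $\mathcal M_m$ and $z=|\vartheta-\pi(\vartheta)|$. In a small neighborhood, any step $\vartheta^+=\vartheta+\eta\Phi(\tilde\vartheta)+E$ with $|\tilde\vartheta-\vartheta|\le\rho$ satisfies
$$z^+\le(1-c)z+C(\rho+|E|),\qquad |\pi^+-\pi|\le C(z^2+\rho^2+|E|). \tag{3}$$
Consequently, $\vartheta=\vartheta^{[m]}+o(1)$ persists over any $O(1/\varepsilon)$ steps with $\sum|E|=o(1)$.

*Proof.* Up to a constant, $\mathcal L=\|Z-S\|_F^2$, where $Z=A^{1/2}W\Sigma^{1/2}$ and $S=\operatorname{diag}(\lambda_i/\sqrt{\ell_i})$. The diagonal entries $s_i$ of $S$ strictly decrease.

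Split both matrices after index $m$. Nearby matrices of rank $m$ have coordinates $(Z_{11},Z_{12},Z_{21})$, with $Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}$. At $(S_{11},0,0)$ the loss has no linear part, and its quadratic part is
$$\|Z_{11}-S_{11}\|_F^2+\|Z_{12}\|_F^2+\|Z_{21}\|_F^2-2\operatorname{Tr}(S_{22}Z_{21}S_{11}^{-1}Z_{12}).$$
This is positive definite because $s_{m+1}/s_m<1$. For $m=d$, only the first term is present.

Varying $k_i$ and $q_i$ changes column $i$ and row $i$ of $W$ arbitrarily. The map from $\vartheta$ to these coordinates is therefore a submersion, which proves the first paragraph.

Let $\mathcal H_\pi$ be the Hessian of half the $m$-head loss at $\pi$. Taylor expansion gives
$$\vartheta^+=\pi+(I-\eta\mathcal H_\pi)(\vartheta-\pi)-\eta\mathcal H_\pi(\tilde\vartheta-\vartheta)+O(z^2+\rho^2+|E|).$$
The two middle terms are normal to $\mathcal M_m$ at $\pi$, and $I-\eta\mathcal H_\pi$ contracts normal vectors. This gives (3). The first inequality in (3) implies $\sum z^2\le Cz_{\rm start}^2+C\sum(\rho^2+|E|^2)$. Summing the second then gives the last claim. ∎

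Heads equal to zero enter the loss cubically. Hence $\mathcal H_m$ is the $m$-head Hessian padded with zeros, and $\mathcal H_m\succeq0$.

### A.2 Learned Heads Absorb the Perturbation

**Lemma A.2.** Let $\kappa>0$ and $1\le m<M$. There is $\gamma>0$ such that, for small $\varepsilon$, each smoothed run has an event of probability at least $1-\varepsilon/M$ on which the following holds. Take a stretch of steps before $\varepsilon^{-2}$ on which, uniformly,
$$\theta=\theta^{[m]}+o(1),\qquad z=O(\varepsilon),\qquad \theta_h=O(\varepsilon)\quad(h>m).$$
Then $|F(\theta)|>\gamma\rho$ at all but the first $O(\varepsilon^{-3/4})$ steps of the stretch.

*Proof.* Write $\mathcal H=\mathcal H_m$ and $g=F(\theta)/\rho$. Let $\Pi$ be the orthogonal projection onto the range of $\mathcal H$. On a ball around $\theta^{[m]}$ where $\|DF+\mathcal H\|\le\zeta$, the update (1) gives
$$g^+=(I-\eta\mathcal H)g-\eta\mathcal H^2u+O\big(\zeta(1+|g|)+\sigma/\rho\big). \tag{4}$$

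**Step 1: Oscillations persist.** On the stretch we may take $\zeta=o(1)$. Comparing with $F(\pi,0)=0$ shows that $g=O(1)$ and $g=\Pi g+o(1)$.

For an eigenvalue $a>0$ of $\mathcal H$, let a subscript $a$ denote projection onto its eigenspace. By (4),
$$g_a^+=\big((1-\eta a)|g|-\eta a^2\big)u_a+o(1),\qquad |g_a^+|\le\max\{(1-\eta a)|g_a|,\ \eta a^2\}+o(1).$$
After $\log(1/\varepsilon)$ steps, we therefore have $|g_a|\le\eta a^2+o(1)$ for every $a$.

Let $\mathcal K$ be the compact set of pairs $(b,u)$ such that $b\ge0$, $u$ is a unit vector in the range of $\mathcal H$, and $b|u_a|\le\eta a^2$ for all $a$. The vector $\sum_a((1-\eta a)b-\eta a^2)u_a$ does not vanish on $\mathcal K$. Indeed, vanishing requires $b=\eta a^2/(1-\eta a)$ whenever $u_a\ne0$. This expression is injective in $a$, so $|u_a|=1$ for a single $a$. Then $b|u_a|>\eta a^2$, which is excluded.

Let $2\gamma_1>0$ be the minimum norm of this vector on $\mathcal K$, and fix any $\gamma\in(0,\gamma_1]$. If $|g|>\gamma$, then $(|g|,u)$ is within $o(1)$ of $\mathcal K$, so $|g^+|\ge2\gamma_1-o(1)>\gamma$.

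**Step 2: The absence of oscillation is unstable.** Now fix $\zeta$ and $\gamma\le\gamma_1$ small, depending only on $\mathcal H$ and $\eta$. Call $\theta$ *quiet* if $|g|\le\gamma$ and $\theta$ lies in the concentric ball of half the radius. If $\theta$ and $\theta^+$ are both quiet, (4) gives $|\Pi u|\le\frac14$.

Take two runs $\theta,\theta'$ that receive the same noise and are quiet at this step and the next. Suppose that $\mathbf d=\theta-\theta'\neq0$ satisfies $|\Pi\mathbf d|\ge|\mathbf d|/2$. Then $E:=F-F'=-\mathcal H\mathbf d+O(\zeta|\mathbf d|)$ satisfies $|E|\ge c|\mathbf d|$ and $|\Pi E|\ge|E|/2$.

By symmetry assume $|F|\ge|F'|$. The identity $|F|(u-u')=E+(|F'|-|F|)u'$ gives
$$|F|\,|u-u'|\le2|E|,\qquad |F|\,|\Pi(u-u')|\ge|E|/4 .$$
Thus $\mathbf w=\rho(u-u')$ satisfies $|\Pi\mathbf w|\ge|\mathbf w|/8$ and $|\mathbf w|\ge c|\mathbf d|/\gamma$. It follows that
$$\mathbf d^+=\mathbf d-\eta\mathcal H(\mathbf d-\mathbf w)+O(\zeta|\mathbf d-\mathbf w|)=\eta\mathcal H\mathbf w+O((\gamma+\zeta)|\mathbf w|).$$
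For small $\gamma$ and $\zeta$, we obtain $|\Pi\mathbf d^+|\ge|\mathbf d^+|/2$ and $|\mathbf d^+|\ge2|\mathbf d|$.

**Step 3: Long quiet periods are unlikely.** Fix all the noise except the component of $\xi^n$ along one unit vector in the range of $\mathcal H$. By Step 2, two values of this component that both make $\theta^{n+1},\dots,\theta^{n+J}$ quiet differ by at most $C2^{-J}/\sigma$. By Fubini's theorem, these $J$ iterates are all quiet with probability at most $C2^{-J}/\sigma$.

Take $J=\lceil\varepsilon^{-3/4}\rceil$ and sum over $n\le\varepsilon^{-2}$. The total is below $\varepsilon/M$ for small $\varepsilon$, whatever the initialization. Outside this exceptional event, $|g|>\gamma$ occurs within $J$ steps after the initial $\log(1/\varepsilon)$ steps. It then persists by Step 1. ∎

The event in Theorem 4.2(2) is the intersection of these events over $m$.

### A.3 The Plateau

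We prove the theorem by induction on $m$, passing to subsequences. The hypothesis is that there is a step $n_{m-1}$, with $\eta\varepsilon n_{m-1}\to T_{m-1}$, at which:

- the first $m-1$ heads equal $\vartheta^{[m-1]}+o(1)$;
- $\theta_h/\varepsilon\to X_h(T_{m-1})$ for $h\ge m$;
- no feature $j\ge m$ has yet been learned.

This holds with $n_0=0$. From here on, $\vartheta$ and $z$ refer to the first $m-1$ heads, with $z=0$ if $m=1$.

Put $X_h^n=\theta_h^n/\varepsilon$ for $h\ge m$, and stop the run when it leaves
$$Q_K=\{s\le K,\ |X|\le K,\ G\ge1/K\}.$$
Until then, Lemma A.1 applies with $E=O(\varepsilon^3)$. Hence $R(\theta^n)$ and $R(\tilde\theta^n)$ both equal $R_m+o(1)$. With $\phi_n=\kappa\varepsilon^2/|F(\theta^n)|$, the update becomes
$$X_h^{n+1}=X_h^n+\eta\varepsilon\big[\nabla f_m(X_h^n-\phi_nP_h)+o(1)\big],\qquad 0\le\phi_n\le\kappa/G+o(1).$$

For $m=1$ we have $\phi_n=\kappa/G+o(1)$. For $m\ge2$, (3) gives $z=O(\varepsilon)$ after $O(\log(1/\varepsilon))$ steps. In statement 2, Lemma A.2 then gives $\phi_n\le\varepsilon/\gamma$ outside $o(1/\varepsilon)$ steps.

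The interpolated paths are uniformly Lipschitz, and the drift is affine in $(\phi_n,\phi_n^2)$. Choose a diagonal subsequence along which, for each large integer $K$, the exit times converge, the stopped paths converge uniformly, and $\phi_n,\phi_n^2$ converge weak-$*$.

The limit solves the relevant version of (2) and reaches the boundary of every large $Q_K$, so it is maximal. By regularity, it ends at a finite $T_m$ as in Definition 4.1. Convergence is uniform on compact subintervals of $[T_{m-1},T_m)$.

### A.4 The Drop

**Step 1: The direction $\omega_m$ is attracting.** We have $\nabla f_m(\omega_m)=\mu_m\omega_m/\sqrt3$. The eigenvalues of $\sqrt3\,\nabla^2f_m(\omega_m)$ on $\omega_m^\perp$ lie in $\{-\mu_m,0\}\cup\{\pm\mu_j:j>m\}$, so they are all below $\mu_m$.

For a unit vector $\omega$, let $y=|\omega-\omega_m|$, and let $V(\omega)$ be the part of $\nabla f_m(\omega)$ orthogonal to $\omega$. For some $y_0>0$ and all $y\le y_0$,
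$$\langle V(\omega),\omega-\omega_m\rangle\le-cy^2,\qquad|V(\omega)|\le Cy,\qquad\langle\nabla f_m(\omega),\omega\rangle\ge c. \tag{5}$$

**Step 2: Growth to a fixed size.** Write $\theta_m=r\omega$ and $Y=y+z$. Let $B=2+2\sup|X_h(s)|$, where the supremum is over $h>m$ and all of stage $m$. Decrease $y_0$ if necessary, take $\delta>0$ small, and then take $K$ large. The constants below may depend on $B$ but not on $K$.

Start at a slow time $s\in(T_m-1/K,T_m)$ so close to $T_m$ that $r\ge K\varepsilon$ and $Y\le y_0/2$ for small $\varepsilon$. Continue as long as:

- $r\le\delta$ and $Y\le y_0$;
- $|\theta_h|\le B\varepsilon$ for $h>m$;
- $\vartheta$ stays in the neighborhood of Lemma A.1.

We show that $r\le\delta$ is the first condition to fail.

At $\tilde\theta$, the heads $h\ge m$ contribute $-a r^3e_me_m^\top+O(r^3y+\varepsilon r^2)$ to $R$, where $a=3^{-3/2}\mu_m\ell_m$. The rest of $R$ is $R_m+O(z+\varepsilon)$. Also $\nabla f_{e_me_m^\top}(\omega)=\omega/\sqrt3+O(y)$. Therefore
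$$\theta_m^+=\theta_m+\eta r^2\Big[\nabla f_m(\omega)-\tfrac{a}{\sqrt3}r^3\omega+O(r^3y+z+\varepsilon/r)\Big].$$
Normalizing gives $\omega^+=\omega+\eta rV(\omega)+O(r^2y+rz+\varepsilon)$. By (5),
$$r+cr^2\le r^+\le r+Cr^2,\qquad y^+\le(1-cr)y+C(rz+\varepsilon). \tag{6}$$

On $\mathcal M_{m-1}$, a sum of $m-1$ rank-one terms has rank $m-1$. All learned keys and queries therefore lie in $\operatorname{span}(e_1,\dots,e_{m-1})$, which $e_me_m^\top$ annihilates. So the forcing term in Lemma A.1 satisfies
$$|E|\le C(r^3Y+\varepsilon r^2).$$
Adding the bounds on $z^+$ and $y^+$ from (3) and (6) gives, for small $\delta$,
$$Y^+\le(1-cr)Y+C\varepsilon. \tag{7}$$
Since $r\ge K\varepsilon$, the condition $Y\le y_0$ persists.

Once $r\ge\varepsilon^{1/2}$, (7) contracts the excess of $Y$ over a fixed multiple of $\varepsilon^{1/2}$ by a factor $1-cr$ at each step. By (6), $\sum r\ge c\log(1/\varepsilon)$ while $r$ grows from $\varepsilon^{1/2}$ to $\varepsilon^{1/4}$. Hence $Y=o(1)$ uniformly once $r\ge\varepsilon^{1/4}$, and so $\sup rY=o(1)$.

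By (6) we also have $\sum r^2\le C\delta$. Thus $\sum|E|=o(1)$.

Finally, (6) gives $1/r-1/r^+\ge c$, so this phase lasts at most $C/(K\varepsilon)$ steps. Lemma A.1 now yields $\vartheta=\vartheta^{[m-1]}+o(1)$ throughout. Each head $h>m$ moves by $O(\varepsilon^2)$ per step, hence by at most $C\varepsilon/K$ in total, and stays below $B\varepsilon$.

So $r$ does exceed $\delta$. Letting $K\to\infty$, this happens at slow time $T_m+o(1)$, with $y=o(1)$ and $\theta_h/\varepsilon\to X_h(T_m)$ for $h>m$. Up to this step $W_{jj}=O(\delta^3)+o(1)$ for $j\ge m$, so none of these features has been learned.

**Step 3: Arrival at the next critical point.** The run is now within $o(1)$ of the segment from $\theta^{[m-1]}$ to $\theta^{[m]}$, at distance about $\delta$ from its first endpoint. Noiseless GD preserves this segment and acts on it by
$$v\mapsto v+\eta\mu_mv^2(1-\ell_mv^3),\qquad 0\le v\le\ell_m^{-1/3}.$$
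The derivative of this map is at least $1-3\eta\mu_m\ell_m^{-1/3}$. This is positive because $3\mu_m\ell_m^{-1/3}$ is an eigenvalue of $\mathcal H_m$. Every positive orbit therefore increases to $\ell_m^{-1/3}$.

For any fixed number $J$ of further steps, (1) stays within $o(1)$ of such an orbit, and the heads $h>m$ move by $O(J\varepsilon^2)$. Let $J\to\infty$ slowly enough, and call the final step $n_m$. The induction hypothesis holds at $n_m$, and $t_m$ lies among these last $J$ steps. Hence $\eta\varepsilon t_m\to T_m$. ∎

## Appendix B: Proof of Theorem 4.4

Let $T_i$ and $T_i^0$ denote the exit times of (2) for SAM and GD. In each setting we prove regularity, strict monotonicity of both sequences, and
$$T_1-T_1^0>T_2-T_2^0>\dots>T_M-T_M^0>0. \tag{8}$$

### B.1 Aligned Initialization

Consider the shielded system started at $X^\circ$. By uniqueness, $X_i=x_i(s)(1,e_i,e_i)$ for $i\le M$, and the other heads stay zero. Put $w_i=1/(\mu_ix_i)$. In stage 1, all heads obey the same scalar equation:
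$$w_i'=-\Big(1-\frac{\phi}{w_i}\Big)^2,\qquad\phi=\frac\kappa G,\qquad G^2=3\sum_j\mu_j^2x_j^4. \tag{9}$$
For GD this gives $w_i'=-1$, so $T_i^0=w_i(0)$.

**Step 1: Ordering.** Uniqueness for the scalar equation preserves $w_1<\dots<w_M$. Every $x_i$ is nondecreasing, so $\phi'\le0$. The condition $\kappa\le\kappa_*$ says that $\phi(0)\le w_1(0)$. Since
$$(w_1-\phi)'\ge-(w_1-\phi)^2/w_1^2,$$
Grönwall's inequality gives $0<\phi\le w_1$ throughout the stage.

**Step 2: The stage ends.** The definition of $\phi$ gives
$$3\sum_ix_i^2(\phi/w_i)^2=\kappa^2 .$$
At time zero, all ratios $\phi/w_i$ are at most 1, and those with $i\ge2$ are below 1. Hence $\kappa<\sqrt3\,|x(0)|$. At later times, the same identity gives
$$\phi/w_M\le\kappa/(\sqrt3\,|x(0)|)<1 .$$
So $w_M'\le-c<0$, and the stage ends at a finite time $T_1$ with $w_1\to0$.

**Step 3: Every gap shrinks but stays positive.** By (9),
$$\big(\log(w_{i+1}-w_i)\big)'=-\frac{\phi}{w_iw_{i+1}}\Big(2-\frac\phi{w_i}-\frac\phi{w_{i+1}}\Big).$$
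This is negative by Step 1. It is bounded below because $\phi/w_1^2=\kappa\mu_1^2x_1^2/G\le\kappa\mu_1/\sqrt3$. Thus
$$0<w_{i+1}(T_1)-w_i(T_1)<T^0_{i+1}-T^0_i. \tag{10}$$

**Step 4: Later stages.** After $T_1$ we have $w_i'=-1$, so $T_i=T_1+w_i(T_1)$. By (10), the heads blow up one at a time and in order, which proves regularity. Equation (10) also shows that the delays strictly decrease. The last delay is
$$T_M-T_M^0=\int_0^{T_1}\big[1-(1-\phi/w_M)^2\big]\,ds>0 .$$
This proves (8).

### B.2 Gaussian Initialization

Here we use the free system. All asymptotic notation refers to $\alpha\to0$ for a fixed draw, and is uniform over solutions. The same argument covers GD by setting $\bar\kappa=0$.

Define the *modes* $p_{hj}^\pm=(k_{hj}\pm q_{hj})/\sqrt2$ of $X_h$, and write their initial values as $\alpha\bar p^\pm_{hj}$. Permuting heads, or flipping the signs of two of $v_h,k_h,q_h$, is a symmetry of the problem. Almost surely we may therefore assume
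$$\nu_1>\dots>\nu_H>0,\qquad \bar p^+_{mm}>0\quad(m\le M).$$
With the probability stated in the theorem, we also have $\max_{h,j}|\bar p^+_{hj}|>\bar\kappa$.

For a mode $a=(h,j,\pm)$, set $\mu_a=\pm\mu_j$ and $\beta_a=\nu_h\mu_a$. Write $\beta_m=\nu_m\mu_m$, which strictly decreases in $m$, and $\Lambda=\log(1/\alpha)$.

In stage $m$ we have $f_m=\frac12v\sum_{a:\,j\ge m}\mu_ap_a^2$, and modes with $j<m$ are frozen. Let $p_h$ be the vector of modes of head $h$. While $v_h$, $\phi$ and $\psi$ are bounded, (2) gives, for $j\ge m$,
$$v_h'=O(|p_h|^2),\qquad p_a'=p_a\big(\mu_av_h-\phi\,\mu_a^2v_h^2+O(|p_h|^2)\big). \tag{11}$$

**Step 1: The initial window.** In the variables $(v,p/\alpha)$, stage 1 depends smoothly on $\alpha$. At $\alpha=0$ it becomes $v=\nu$ and
$$\hat p_a'=\beta_a(1-\hat\phi\beta_a)\hat p_a,\qquad\hat\phi=\bar\kappa\Big(\sum_a\beta_a^2\hat p_a^2\Big)^{-1/2},\qquad\hat p(0)=\bar p .$$
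A $+$ mode with $|\bar p_a|>\bar\kappa$ satisfies $|\hat p_a|'\ge\beta_a(|\hat p_a|-\bar\kappa)$, so it grows exponentially. The solution is therefore global, $\hat\phi\to0$, and $\Gamma=\int_0^\infty\hat\phi\,ds$ is finite. It is positive for SAM and zero for GD.

By continuous dependence, we can let $s_0=s_0(\alpha)\to\infty$ so slowly that $s_0=o(\Lambda)$ and, at time $s_0$,
$$v_h=\nu_h+O(\alpha),\qquad p_a=\alpha\bar p_a\,e^{\beta_as_0-\beta_a^2\Gamma+o(1)},\qquad \kappa/G=o(1).$$

**Step 2: Small heads.** Let $I(s)=\int_{s_0}^s\kappa/G$. We work up to the first time at which $\kappa/G$ or $I$ reaches 1. Step 4 shows that this never happens.

Call head $h$ *small* until $|p_h|$ first reaches $\Lambda^{-2}$. For a small head and $s=O(\Lambda)$, (11) gives $v_h=\nu_h+O(\Lambda^{-3})$, and then
$$p_a(s)=\alpha\bar p_a\exp\big(\beta_a\min(s,T_j)-\beta_a^2\Gamma+O(I)+o(1)\big). \tag{12}$$
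Here $\min(s,T_j)$ means $s$ if stage $j$ has not ended or $j>M$.

**Step 3: One stage.** Assume inductively that $T_j=\Lambda/\beta_j+O(1)$ for $j<m$, and that the heads $h\ge m$ are small when stage $m$ begins.

Consider times $s\le\Lambda/\beta_m+O(1)$. Frozen modes of these heads have $\beta_aT_j\le(\nu_h/\nu_j)\Lambda+O(1)$, with $\nu_h<\nu_j$. Unfrozen modes other than $p^+_{mm}$ have $\beta_a<\beta_m$. By (12), all these modes are $O(\alpha^c)$ while their head is small.

Hence the heads $h>m$ stay small. Head $m$ ceases to be small at a time $s_1=\Lambda/\beta_m-O(\log\Lambda)$, with $p^+_{mm}(s_1)\sim\Lambda^{-2}$.

Since $|\phi P_m|\le\kappa$ and $\psi|P_m|^2\le\kappa^2$, we always have
$$X_m'=\nabla f_m(X_m)+O(\kappa|X_m|+\kappa^2). \tag{13}$$
The equation without the error term has the single-mode solutions
$$v=\hat\nu\coth\big(\hat\nu\mu_m(T-s)\big),\qquad p^+_{mm}=\frac{\sqrt2\,\hat\nu}{\sinh\big(\hat\nu\mu_m(T-s)\big)}, \tag{14}$$
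which blow up along $\omega_m$. Match $v_m$ and $p_{mm}^+$ at $s_1$. Then $\hat\nu=\nu_m+O(\Lambda^{-3})$ and
$$T=s_1+\beta_m^{-1}\log\frac{2\sqrt2\,\nu_m}{p_{mm}^+(s_1)}+o(1).$$
The solution (14) reaches any fixed large norm $K$ within time $O(\log\Lambda)$. Until then, Grönwall's inequality keeps $X_m$ within $\alpha^c\Lambda^{C_K}$ of it.

From there, write $X_m=r\omega$. Equations (5) and (13) give
$$cr^2\le r'\le Cr^2,\qquad y'\le-cry+C\kappa .$$
So $y\le y_0$ persists, and $r$ blows up within time $C/K$. Moreover $y\to0$, because $\int r\,ds=\infty$ and $\kappa/r\to0$.

Since $K$ is arbitrary, $T_m=T+o(1)$. Substituting (12) gives
$$T_m=\frac1{\beta_m}\log\frac{2\sqrt2\,\nu_m}{\alpha\bar p^+_{mm}}+\beta_m\Gamma+O(I)+o(1). \tag{15}$$
This continues the induction.

**Step 4: Closing the estimate.** While head $M$ is small, (12) gives
$$G\ge v_M\mu_Mp^+_{MM}\ge c\alpha e^{\beta_Ms}.$$
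For the remaining time, which is $O(\log\Lambda)$, Step 3 gives $G\ge c\Lambda^{-2}$. Thus $G$ stays positive, and both $\kappa/G$ and $I$ are
$$O(e^{-\beta_Ms_0}+\alpha\Lambda^3)=o(1).$$
The stopping time of Step 2 is never reached.

Hence $X$ is regular for small $\alpha$, and (15) yields $T_m-T_m^0=\beta_m\Gamma+o(1)$. This proves (8).

### B.3 From Delays to Entropy

The delays in (8) are positive and decreasing, and $T_i^0$ is increasing. So $T_i/T_i^0$ strictly decreases. The differences
$$\frac{T_i}{\sum_jT_j}-\frac{T_i^0}{\sum_jT_j^0}$$
sum to zero and change sign exactly once, from positive to negative. Their proper partial sums are therefore strictly positive.

Both sequences increase, so the normalized $T^0$ majorizes the normalized $T$, with all partial-sum inequalities strict. Shannon entropy is strictly Schur-concave (Marshall and Olkin, 1979, Chapter 3). Hence $\operatorname{Ent}(T)>\operatorname{Ent}(T^0)$.

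Suppose that (a) fails. Then there are runs with $\varepsilon\to0$ and $X\to X^\circ$ that lie in the events of Theorem 4.2(2) and violate Definition 4.3 for margins $\Delta\to0$. Along a subsequence, their rescaled SAM and GD times converge to $T$ and $T^0$. This contradicts the strict inequalities just proved.

Part (b) follows in the same way from Theorem 4.2(1), with the draw and $\alpha$ fixed. ∎

## Appendix C: Proof of Proposition 5.1

**Statement 1.** Put $a=1/\mu_1$. Stage 1 reads
$$x_i'=\mu_i\big(x_i-\sqrt{1+a^2}\,u_i\big)^2,$$
where $u$ is the unit vector along $(x_1^2,ax_2^2)$. The bracket is nonnegative by B.1.

Fix $s_1\in(0,1)$ and $K=1/(1-s_1)$. Up to time $\min(s_1,T_1)$ we have $x_1\ge1$ and $x_2\le K$. Hence $u_2\le aK^2$ and $u_1\ge1-a^2K^4$. The function $b=x_1-1+a^2K^4$ then satisfies $b'\le b^2/a$, so it cannot blow up before time $1/(aK^4)$.

For small $a$ this gives $T_1>s_1$. Also $T_2-T_1\le w_2(s_1)$, which tends to $1-s_1$ as $a\to0$. Letting $s_1\to1$ shows that $T_2/T_1\to1$. For GD, $T_1^0/T_2^0=a\to0$.

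**Statement 2.** Let $\hat\kappa=\kappa/\sqrt3<1$ and $g_i(v)=\mu_iv^2(1-\ell_iv^3)$. The flow stays aligned, with
$$\dot v_i=g_i(v_i-\hat\kappa\varepsilon u_i),\qquad u_i=g_i(v_i)\Big/\Big(\sum_jg_j(v_j)^2\Big)^{1/2}.$$
Until all three features are learned, this equation is smooth and each set $\{v_i=\ell_i^{-1/3}\}$ is invariant. So each $v_i$ increases and stays below $\ell_i^{-1/3}$. Before $t_i$,
$$\dot v_i\ge\mu_i(1-c_0^3)(v_i-\hat\kappa\varepsilon)^2 .$$
Thus $t_i$ is finite, and at most $C/(\mu_iK\varepsilon)$ time remains once $v_i=K\varepsilon$.

Take $\mu_1=1$ and $\mu_3$ small, and fix $S$ with
$$(1-\hat\kappa/\sqrt2)^{-1}<S<(1-\hat\kappa)^{-1}.$$
On bounded sets and in time $\varepsilon t$, the variables $x=v/\varepsilon$ converge to the solution of $x_i'=\mu_i(x_i-\hat\kappa u_i)^2$, with $u_i\propto\mu_ix_i^2$. If $\mu_2=1$, symmetry gives $u_1=u_2\le1/\sqrt2$. Both $x_1$ and $x_2$ then reach any $K$ before time $(1-\hat\kappa/\sqrt2)^{-1}$. Take $K$ large and then $\mu_2<1$ close to 1. Continuous dependence gives $t_1,t_2\le S/\varepsilon$ for small $\varepsilon$.

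After $t_i$, the distance $b_i=\ell_i^{-1/3}-v_i$ obeys $\dot b_i\le-c(b_i+\varepsilon u_i)$. It falls below $\varepsilon$ within time $O(\log(1/\varepsilon))$, and from then on $\int u_i\,dt\le1/c$. Therefore
$$\int_0^{t_3}(u_1+u_2)\,dt\le2S/\varepsilon+O(\log(1/\varepsilon)).$$
Since $1-u_3\le u_1+u_2$,
$$\frac{d}{dt}\,\frac{-1}{v_3-\hat\kappa\varepsilon}\le\mu_3\big(1+C(u_1+u_2)\big),$$
where $C$ depends only on $\hat\kappa$. Integration gives
$$\varepsilon t_3\ge\frac1{\mu_3(1-\hat\kappa)}-2CS-o(1).$$

If $\mu_3$ was chosen small enough, there is $q<1$ such that $t_i/t_3\le q\mu_3$ for $i=1,2$ and all small $\varepsilon$. For gradient flow, $t_i/t_3\to\mu_3/\mu_i\ge\mu_3$. The function $\operatorname{Ent}(a,b,1)$ strictly increases in each of $a,b$ when both are small, which proves the claim.

**Statement 3.** Fix $S>1/\mu_1$, let $\beta$ be large, and set $\kappa=1/\beta$. Take $X_1=(1,e_1,e_1)$. Let head 2 have $v=\beta/\mu_2$ and a single nonzero mode $p=p^+_{22}=e^{-\beta S}$. System (2) keeps head 1 aligned and keeps the other modes of head 2 at zero.

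In stage 1, $x_1'=\mu_1(x_1-O(\kappa))^2$. As $\beta\to\infty$, we get $T_1\to1/\mu_1$ and $x_1\to1/(1-\mu_1s)$. Also $\beta\phi=1/G\le1/(\sqrt3\mu_1)$. Head 2 satisfies
$$v'=\tfrac12\mu_2p^2(1-\phi\mu_2v)^2,\qquad p'=\mu_2p\,\big(v-\tfrac12\phi\mu_2p^2\big)(1-\phi\mu_2v).$$
While $p$ is exponentially small in $\beta$, these give $\mu_2v=\beta+o(1)$ and $(\log p)'=\beta(1-1/G+o(1))$. Since $S>1/\mu_1$, this remains the case up to $T_1$. By dominated convergence,
$$\int_0^{T_1}\frac{ds}{G}\to\int_0^{1/\mu_1}\frac{(1-\mu_1s)^2}{\sqrt3\,\mu_1}\,ds=\frac1{3\sqrt3\,\mu_1^2}.$$

The shielded second stage is given by (14). So $X$ is regular, and $T_2\to S+1/(3\sqrt3\,\mu_1^2)$. The same computation for GD gives $(T_1^0,T_2^0)\to(1/\mu_1,S)$. For large $\beta$ we therefore have $T_2/T_1>T_2^0/T_1^0>1$, and hence $\operatorname{Ent}(T)<\operatorname{Ent}(T^0)$.

The scaling $(X,\kappa,T)\mapsto(aX,a\kappa,T/a)$ transfers this example to any $\kappa>0$. Theorem 4.2 extends it to a neighborhood of $X$, exactly as in B.3. ∎
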